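# The Complexity of Finding a Stationary Point in Nonnegative Matrix Factorization with Alpha-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for nonnegative matrix factorization with the alpha-divergence are usually justified by proving that they reach an approximate stationary point after finitely many steps. We determine the complexity of this task when the factors are bounded below by a positive constant, the inner dimension is part of the input, and the tolerance is written in binary. For every fixed rational $\alpha\neq0$, the task is solvable in polynomial time if $\alpha\ge 1/2$ and is CLS-complete if $\alpha<1/2$. Hardness holds for inner dimension one, and with no requirement on the objective value. For $\alpha<0$ it persists when the lower bound is removed. As a corollary, finding an approximate stationary point for the beta-divergence, within a natural bounding box, takes polynomial time for $0\le\beta\le2$ and is CLS-complete for every other fixed rational $\beta$.

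**Keywords:** Nonnegative matrix factorization · Alpha-divergence · Stationary point · Global convergence · CLS-completeness

## 1 Introduction

Nonnegative Matrix Factorization (NMF) [1] approximates a nonnegative matrix $X$ by a product $WH^{\mathrm T}$ of nonnegative matrices with $K$ columns. The alpha-divergence is a standard family of error measures for this purpose [2]. It contains the Hellinger ($\alpha=1/2$), Kullback–Leibler ($\alpha=1$) and the two chi-square ($\alpha=2,-1$) divergences.

The usual guarantee for an NMF algorithm is global convergence to stationary points. It holds for multiplicative updates once the variables are bounded below by a positive constant [3,4]. Nakatsu and Takahashi [5] proved it for a Newton-type coordinate descent method for all $\alpha\ne0,1$. They also showed that their method passes a relaxed stationarity test after finitely many rounds, and observed that it does so much sooner than multiplicative updates. The search for faster Newton-type methods continues [6,7]. This raises the question of how quickly *any* algorithm can pass the test.

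The NP-hardness of NMF [8], now known even for $K=2$ with the Frobenius norm (see [9] and the concurrent work reported there), does not answer this question, because it concerns global optima. The relevant class is CLS [10], which equals PPAD $\cap$ PLS and captures gradient descent on general smooth functions over bounded domains [11]. Finding a stationary point of a box-constrained quadratic program is CLS-complete [12], even with two negative eigenvalues [13]. NMF is much more rigid than quadratic programming, since the objective is fixed and one chooses only positive data.

In this paper, we show that the task performed by the algorithm of [5] has a sharp threshold at the Hellinger divergence. For $\alpha\ge1/2$ it can be done in time polynomial in the input length and the number of digits of accuracy. For every nonzero $\alpha<1/2$ it is CLS-complete, and is hard already for $K=1$. Unless all of CLS is solvable in polynomial time, no algorithm can therefore replace "finitely many" by "polynomially many" in this range, even if it may stop at a saddle point. To our knowledge, this is the first hardness result for finding an arbitrary stationary point of NMF. Our hard instances have an exponentially small tolerance. They use the lower bound on the variables when $0<\alpha<1/2$, and do not need it when $\alpha<0$.

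The hardness results are the main contribution. The positive result rests on convexity of the rank-one problem, whose version without a lower bound is known from the study of Rényi mutual information [14,15]. In the reductions we adapt the quadratic gates with decreasing weights of [12]. We replace the "mesa" construction of that paper by a robustness property of Yarotsky's squaring network [16]; a related derivative-preserving gadget appears in [17]. Chains of quartic penalties, which we use in Sect. 5, also replace box constraints in [18].

**Notation:** The rational number $\alpha\ne0$ is fixed, and constants in $O(\cdot)$ depend only on $\alpha$. Each reduction chooses a bounded number of small parameters, one after another. We write $O^*(x)$ for a quantity bounded by $2^p|x|$, where $p$ is polynomial in the length of the input and of the parameters already chosen, and does not depend on the parameter being chosen. Thus "sufficiently small" always requires only polynomially many bits. We put $x_+=\max\{x,0\}$. This operation, min and max act entrywise on vectors. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector.

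## 2 Alpha-Divergence Based Nonnegative Matrix Factorization

### 2.1 Optimization Problem

Let $X$ be an $M\times N$ matrix with positive entries and let $\epsilon>0$. As in [5], we consider

$$
\begin{array}{ll}\text{minimize}& D(W,H)=\sum_{i,j}d_\alpha\big(X_{ij},(WH^{\mathrm T})_{ij}\big)\\ \text{subject to}& W\in[\epsilon,\infty)^{M\times K},\quad H\in[\epsilon,\infty)^{N\times K},\end{array}\tag{1}
$$

where

$$
d_\alpha(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)},\qquad d_1(x,y)=x\log\frac xy-x+y .
$$

### 2.2 Properties of the Objective Function

We have

$$
\frac{\partial D}{\partial W_{ik}}=\frac1\alpha\sum_jH_{jk}\left(1-\Big(\frac{X_{ij}}{(WH^{\mathrm T})_{ij}}\Big)^{\alpha}\right),\tag{2}
$$

and symmetrically for $H_{jk}$. Put $U=\epsilon+X_{\max}/\epsilon+1$. By (2), the derivative with respect to any variable larger than $U-1$ is positive. Hence the box $\mathcal B$ in which all variables lie in $[\epsilon,U]$ contains every stationary point, and truncating a feasible point to $\mathcal B$ does not increase $D$. On $\mathcal B$, the first and second derivatives of $D$ are $O^*(1)$.

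For $K=1$ we write $w,h$ for the factors. Then

$$
\frac{\partial D}{\partial w_i}=\Big(\sum_jh_j\Big)\frac{1-(T_i(h)/w_i)^\alpha}{\alpha},\qquad T_i(h)=\left(\frac{\sum_jX_{ij}^\alpha h_j^{1-\alpha}}{\sum_jh_j}\right)^{1/\alpha}.\tag{3}
$$

We define $T'_j(w)$ symmetrically. The number $T_i(h)$ is a power mean of the ratios $X_{ij}/h_j$, with weights independent of $i$. Consequently

$$
\frac{X_{\min}}{h_{\max}}\le T_i(h)\le\frac{X_{\max}}{h_{\min}},\qquad \frac{T_i(h)}{T_{i'}(h)}\le\frac{X_{\max}}{X_{\min}}.\tag{4}
$$

### 2.3 Optimality Conditions

We call a feasible point *$\delta$-stationary* if every variable $z$ satisfies

$$
\left|\min\{z-\epsilon,\ \partial D/\partial z\}\right|\le\delta .
$$

This is the stopping condition of [5, Algorithm 3] with $\delta_1=\delta_2=\delta$. We study the following search problem.

**Problem STAT($\alpha$).** Given a positive rational matrix $X$, rationals $\epsilon>0$ and $\delta\in(0,1)$ in binary, and $K$ in unary, find a rational $\delta$-stationary point of (1).

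For $K=1$, a scale-free condition that also makes sense for $\epsilon=0$ is convenient. A pair of positive vectors $(w,h)$ is an *$(\epsilon,\gamma)$-fixed point* if, for all $i$ and $j$,

$$
\left|\log\frac{w_i}{\max\{\epsilon,T_i(h)\}}\right|\le\gamma,\qquad \left|\log\frac{h_j}{\max\{\epsilon,T'_j(w)\}}\right|\le\gamma .
$$

Rounding the entries of $X$ with relative error $\gamma$ changes $\log T_i$ and $\log T_j'$ by $O(\gamma)$. Our reductions may therefore describe $X$ by real numbers that are computable to any accuracy in polynomial time.

**Lemma 1.** Let $K=1$.

(a) If $\delta/\epsilon$ is sufficiently small, every $\delta$-stationary point is an $(\epsilon,O(\delta/\epsilon))$-fixed point.

(b) If $\epsilon$ and $\gamma$ are sufficiently small in terms of $X$, every $(\epsilon,\gamma)$-fixed point is a $(0,O^*(\gamma))$-fixed point, with a constant independent of $\epsilon$.

*Proof.* (a) Put $e_i=\log(w_i/T_i(h))$. Since $\sum_jh_j\ge\epsilon$, (3) gives $e_i\ge-O(\delta/\epsilon)$. It also gives $e_i\le O(\delta/\epsilon)$ unless $\epsilon\le w_i\le\epsilon+\delta$. The same argument applies to $h$.

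(b) Let $R=X_{\max}/X_{\min}$ and $\gamma\le1/4$. By (4), both $w_{\max}/w_{\min}$ and $h_{\max}/h_{\min}$ are at most $2R$, and $w_ih_j\ge X_{\min}/(4R)$ for all $i,j$. If $T_i(h)<\epsilon$ and $T'_j(w)<\epsilon$ for some $i,j$, then $w_ih_j\le2\epsilon^2$, which is impossible for small $\epsilon$. By symmetry, assume that $T'_j(w)\ge\epsilon$ for all $j$. Then (4) also gives $w_ih_j\le4RX_{\max}$. In the identity

$$
\sum_iw_i\frac{\partial D}{\partial w_i}=\sum_jh_j\frac{\partial D}{\partial h_j},
$$

the right side is $O^*(\gamma)$ and each term on the left is at least $-O^*(\gamma)$. So each term on the left is $O^*(\gamma)$, and (3) yields $e_i=O^*(\gamma)$. □

**Lemma 2.** (a) One can compute in polynomial time a number $\lambda\in(0,\delta]$ with the following property. At any point of $\mathcal B$ that is not $\delta$-stationary, changing some variable by $\pm\lambda$ keeps the point in $\mathcal B$ and lowers $D$ by at least $\lambda\delta/2$.

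(b) STAT($\alpha$) belongs to CLS, that is, it reduces in polynomial time to a problem in that class.

*Proof.* (a) Let $\lambda=\delta/\Lambda$, where $\Lambda\ge1$ bounds the second derivatives on $\mathcal B$. Some variable $z$ satisfies either $\partial D/\partial z<-\delta$, and hence $z\le U-1$, or both $\partial D/\partial z>\delta$ and $z>\epsilon+\delta$. Increase it in the first case and decrease it in the second.

(b) By (a), local search on a grid of mesh $\lambda$, with $D$ evaluated to accuracy $\lambda\delta/8$, can end only at a $\delta$-stationary point. This gives membership in PLS. Next, consider the map that sends $z\in\mathcal B$ to the projection of $z-\nabla D(z)$ onto $\mathcal B$. Its Lipschitz constant is $O^*(1)$, so finding a point that it moves by at most $\delta$ in each coordinate is in PPAD [19]. At such a point the truncation at $U$ is inactive, because a variable with negative derivative is at most $U-1$. The point is therefore $\delta$-stationary. Finally, CLS $=$ PPAD $\cap$ PLS [11]. □

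We reduce from two known problems. In both, all numbers are written in binary.

**Fact A** [11, Theorem 4.1]. The following problem is CLS-hard. We are given $L\ge1$, $\gamma_0\in(0,1)$, and circuits that evaluate a $C^1$ function $f:[0,1]^2\to[-L,L]$ and its gradient in polynomial time. Both $f$ and $\nabla f$ are promised to be $L$-Lipschitz. Find $t\in[0,1]^2$ with $\langle\nabla f(t),t'-t\rangle\ge-\gamma_0$ for all $t'\in[0,1]^2$.

The statement in [11] asks for an approximate KKT point. Moving each coordinate of $t$ that is within $\sqrt{\gamma_0}$ of the boundary onto the boundary produces one, with error $O(L\sqrt{\gamma_0})$.

**Fact B** [12]. The following problem is CLS-hard. Given a rational quadratic polynomial $q$ and $\gamma_0\in(0,1)$, find $x\in[-1,1]^n$ such that $\partial_iq(x)\le\gamma_0$ whenever $x_i>-1$, and $\partial_iq(x)\ge-\gamma_0$ whenever $x_i<1$.

## 3 Polynomial-Time Algorithm for $\alpha\ge1/2$

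**Theorem 1.** If $\alpha\ge1/2$, then STAT($\alpha$) is solvable in polynomial time.

*Proof.* Suppose that $(w,h)$ is $\delta$-stationary for the rank-one problem with data $X/K$. By (2), the pair $W=(w,\dots,w)$, $H=(h,\dots,h)$ is $\delta$-stationary for (1). By Lemma 2(a), it thus suffices to solve the rank-one problem to additive error less than $\lambda\delta/2$ and truncate the result to $\mathcal B$.

If $\alpha\ge1$, the function $s\mapsto d_\alpha(x,e^s)$ has the increasing derivative $(e^s-x^\alpha e^{(1-\alpha)s})/\alpha$. So $D$ is convex in the variables $\log w_i$, $\log h_j$, which range over a box.

If $1/2\le\alpha<1$, replace the term $\alpha^{-1}(\sum_iw_i)(\sum_jh_j)$ of $D$ by $(4\alpha)^{-1}(\sum_iw_i+\sum_jh_j)^2$. The resulting function $\tilde D$ is convex, because $(w_ih_j)^{1-\alpha}$ is concave. Moreover $\tilde D\ge D$, with equality when $\sum_iw_i=\sum_jh_j$. Minimize $\tilde D$ over the convex set

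$$
\{(w,h)\in[1/\Lambda,\Lambda]^{M+N}: w_ih_j\ge\epsilon^2\text{ for all }i,j\}.
$$

The scaling $(w,h)\mapsto(cw,h/c)$ preserves $D$. For a large enough $\Lambda=O^*(1)$, an optimal solution of (1), scaled to equal sums, lies in this set. Conversely, every point of the set becomes feasible for (1) when scaled so that $w_{\min}=\epsilon$. The two problems are therefore equivalent.

In both cases we minimize a convex function with Lipschitz constant $O^*(1)$ over an explicit convex body whose outer radius and inverse inner radius are $O^*(1)$. The ellipsoid method [20] attains the required accuracy in polynomial time. □

The product returned here has rank one for every $K$. For $\alpha\ge1/2$, the stopping condition alone thus says little about the quality of a factorization. For $\alpha<1/2$, we shall see that even this condition is hard to meet.

## 4 Hardness for $0<\alpha<1/2$

Positivity of $X$ limits the quadratic programs that we can embed in (1). Our embedding needs a Hessian that is almost the identity outside two directions. We first prove hardness for such programs.

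### 4.1 Circuits That Preserve Gradients

A *circuit with gate $\phi$* takes an input $t\in\mathbb R^2$ and computes $y_l=\phi(x_l)$ for $l=1,\dots,m$, where $x_l$ is a rational affine function of $t,y_1,\dots,y_{l-1}$. Its output is a rational affine function of $t,y_1,\dots,y_m$. We write $\hat t$ for the projection of $t$ onto $[0,1]^2$.

**Lemma 3.** From an instance of Fact A, one can construct in polynomial time a circuit with gate $x\mapsto x_+^2$ and output $g$ with the following properties. On $[-4,4]^2$, all gate inputs satisfy $|x_l|\le1/2$. If $t\in[-4,4]^2$ satisfies

$$
\langle\nabla g(t),t'-t\rangle\ge-\gamma_0/2\quad\text{for all }t'\in[0,1]^2,\tag{5}
$$

then $\hat t$ solves the instance.

*Proof.* The function $\sigma(x)=2x_+^2-4(x-\tfrac12)_+^2+2(x-1)_+^2$ is $C^1$ and nondecreasing. It equals $0$ for $x\le0$ and $1$ for $x\ge1$. So $\omega(x)=\sigma(x+1)-\sigma(x)$ is supported on $[-1,1]$, and its integer translates sum to one.

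Let $\mu$ be a small power of $1/2$. For $p\in\mathbb Z^2$, let $\ell_p$ be the first-order Taylor polynomial of $f$ at the projection of $\mu p$, with the value and gradient rounded to multiples of $\mu^2$. Define

$$
F(t)=\sum_p\omega(t_1/\mu-p_1)\,\omega(t_2/\mu-p_2)\,\ell_p(t),\qquad g(t)=F(t)+\mu^{-3}\|t-\hat t\|^2 .
$$

Put $\Delta=\|t-\hat t\|$. Only $O(1)$ indices contribute near $t$. For each of them, $\nabla\ell_p=\nabla f(\hat t)+O(L\mu)$ and $\ell_p(\hat t)=f(\hat t)+O(L\mu^2)$. Their values at $t$ thus differ by $O(L\mu^2+L\mu\Delta)$. The gradients of the weights are $O(1/\mu)$ and sum to zero, so

$$
\nabla F(t)=\nabla f(\hat t)+O(L\mu+L\Delta).
$$

Since $\langle t-\hat t,t'-t\rangle\le-\Delta^2$, condition (5) implies

$$
\langle\nabla F(t),t'-t\rangle\ge-\gamma_0/2+2\mu^{-3}\Delta^2 .
$$

The left side is $O(L)$, so $\Delta\le\mu$ for small $\mu$. It follows that $\langle\nabla f(\hat t),t'-\hat t\rangle\ge-\gamma_0/2-O(L\mu)\ge-\gamma_0$.

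It remains to compute $g$ exactly on $[-5,5]^2$. The gate provides $\sigma$, $\omega$, $\|t-\hat t\|^2$ and squares, and hence also products. Fix $c\in\{0,1,2,3\}$ and let $x$ be $t_1/\mu$ or $t_2/\mu$. Choose integers $k_0\equiv c\pmod 4$ and $r$ such that $u=x-k_0+2$ always lies in $(0,2^{r+2})$. For $l=r-1,\dots,0$, compute

$$
v=u-2^{l+2},\quad b_l=\sigma(v+\tfrac12),\quad e_l=\sigma(2v-1)+\sigma(-2v-1),\quad u\leftarrow u-2^{l+2}b_l .
$$

Put $k=k_0+4\sum_l2^lb_l$. If $\prod_le_l\ne0$, then $|v|>1/2$ at every step. The $b_l$ are then exact bits, and $k$ is the point of $c+4\mathbb Z$ nearest to $x$. If $x$ is within distance $1$ of $c+4\mathbb Z$, then $|v|\ge1$ at every step and $\prod_le_l=1$. In all cases, therefore,

$$
\omega(x-k)\prod_le_l=\sum_{k'\in c+4\mathbb Z}\omega(x-k'),
$$

and the bits are exact whenever this weight is nonzero.

For each of the 16 residue classes of $p$, feed the bits into a polynomial-size Boolean circuit for the coefficients of $\ell_p$, with NAND implemented as $1-ab$. Multiply the resulting affine function by the two weights, and add up the 16 terms. The sum is $F$. All Boolean wires lie in $[0,1]$ even when the bits are inexact, so all gate inputs are $O^*(1)$. Rescaling the gates by $x_+^2=R^2(x/R)_+^2$ gives $|x_l|\le1/2$. □

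A quadratic program can simulate the gate $|x|$, but it controls the slope only away from the kink. The next definition records what is controlled. An *$\eta$-run* at $t$ of a circuit with gate $|x|$ consists of numbers $y_l$ and $\theta_l\in[-1,1]$ such that

$$
\big|y_l-|x_l|\big|\le\eta,\qquad \theta_l=\operatorname{sign}x_l\ \text{ if }|x_l|>\eta .
$$

Here $x_l$ is evaluated at $t$ and the given $y_1,\dots,y_{l-1}$. The *formal gradient* of the run is the result of the chain rule when the derivative of gate $l$ is taken to be $\theta_l$.

**Lemma 4.** From the circuit of Lemma 3, one can construct in polynomial time a circuit with gate $|x|$ and a number $\eta>0$ such that the formal gradient of every $\eta$-run at any $t\in[-4,4]^2$ is within $\gamma_0/32$ of $\nabla g(t)$.

*Proof.* Replace each gate $x\mapsto x_+^2$ by the block

$$
u_0=\frac{x+|x|}2,\qquad u_{j+1}=|2u_j-1|\quad(0\le j<k),\qquad\text{output }\sum_{j<k}4^{-j}\Big(u_j-\frac14\Big),
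$$

and put $\eta=4^{-k}$. Consider an $\eta$-run of one block with $|x|\le1$. Each $u_j$ is within $2^{j+1}\eta$ of $[0,1]$, so

$$
u_j^2=u_j-\tfrac14+\tfrac14u_{j+1}^2+O(\eta).
$$

Hence the output is $x_+^2+O(4^{-k})$.

Let $\theta_j$ be the slope of the gate that produces $u_{j+1}$, and let $4^{-j}G_j$ be the formal derivative of the output with respect to $u_j$. Then $G_k=0$ and $G_j=1+\theta_jG_{j+1}/2$. Whether or not the gate is near its kink, we have $\theta_ju_{j+1}=2u_j-1+O(\eta)$. Therefore

$$
|G_j-2u_j|\le\tfrac12|G_{j+1}-2u_{j+1}|+O(\eta),
$$

and $G_0=2u_0+O(2^{-k})$. If $\theta$ is the slope of the first gate, the formal derivative of the block is $(1+\theta)G_0/2=2x_++O(2^{-k})$.

Induction over the original gates now shows that the block inputs differ from their exact values by $O^*(2^{-k})$, and so stay in $[-1,1]$. The formal gradient differs from $\nabla g(t)$ by $O^*(2^{-k})$ as well. A polynomially large $k$ suffices. □

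### 4.2 Almost Diagonal Quadratic Programs

Let $J$ be the $3\times3$ matrix with all entries $1/3$.

**Lemma 5.** The following problem is CLS-hard, also when $n$ is required to exceed any fixed constant. We are given a rational symmetric $n\times n$ matrix $S$ with $\|S-\operatorname{diag}(J,I_{n-3})\|\le2^{-n}$, a rational vector $r$, and $\gamma>0$. Find $z\in\mathbb R^n$ with

$$
\|\min\{z,Sz-r\}\|_\infty\le\gamma .\tag{6}
$$

*Proof.* Take the circuit of Lemma 4, padded with unused gates if necessary. Let it have $m$ gates and output $o$. Introduce variables $\xi\in\mathbb R^3$ and $p_l,q_l$, and substitute

$$
t=P\xi=(\xi_1-\xi_3,\ \xi_2-\xi_3),\qquad y_l=p_l+q_l
$$

in the affine functions $x_l$ and $o$. For small $\tau>0$ define

$$
Q=\frac16(\xi_1+\xi_2+\xi_3-3)^2+\sum_{l=1}^m\tau^{2l}\Big[\frac12(p_l-q_l-x_l)^2+p_lq_l\Big]+\tau^{2m+2}o .
$$

Let $z$ consist of $\xi$ and all $\tau^lp_l,\tau^lq_l$, and write $\nabla_zQ=Sz-r$. Since $\frac12(p-q)^2+pq=\frac12(p^2+q^2)$ and $x_l$ involves only earlier variables, $S=\operatorname{diag}(J,I)+O^*(\tau)$. Put $\gamma=\tau^{3m+3}$ and let $z$ satisfy (6).

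Let $\tau^{2l}\lambda_l$ be the derivative, with respect to $y_l$, of the terms of $Q$ that follow the $l$-th bracket. Then (6) gives

$$
p_l=(x_l-\lambda_l)_++O(\tau^{2m+3}),\qquad q_l=(-x_l-\lambda_l)_++O(\tau^{2m+3}).
$$

Put $\theta_l=x_l/\max\{|x_l|,|\lambda_l|\}$, with $0/0=0$. Checking the cases $|x_l|>|\lambda_l|$ and $|x_l|\le|\lambda_l|$, we find

$$
x_l-p_l+q_l=\theta_l\lambda_l+O(\tau^{2m+3}),\qquad\big|y_l-|x_l|\big|\le2|\lambda_l|+O(\tau^{2m+3}).
$$

The numbers $\nu_l=\tau^{2l-2m-2}\lambda_l$ therefore satisfy

$$
\nu_l=\frac{\partial o}{\partial y_l}+\sum_{j>l}\frac{\partial x_j}{\partial y_l}\big(\theta_j\nu_j+O(\tau)\big),
$$

which is the backward recursion of the chain rule. It gives $\nu_l=O^*(1)$ and $\lambda_l=O^*(\tau^2)$. So $(y_l,\theta_l)$ is an $\eta$-run for small $\tau$. Its formal gradient $v=O^*(1)$ satisfies

$$
\nabla_\xi Q=\tfrac13(\xi_1+\xi_2+\xi_3-3)\mathbf 1+\tau^{2m+2}P^{\mathrm T}\big(v+O^*(\tau)\big).
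$$

Now (6) implies $\xi\ge-\gamma\mathbf 1$ and $\xi_1+\xi_2+\xi_3=3+O^*(\tau)$. In particular, $t\in[-4,4]^2$. Every $t'\in[0,1]^2$ equals $P\xi'$ for some $\xi'\ge0$ with the same sum as $\xi$, and (6) gives $\langle\nabla_\xi Q,\xi'-\xi\rangle\ge-O(\gamma)$. Hence $\langle v,t'-t\rangle\ge-O^*(\tau)$. Since $\|t'-t\|<8$, Lemma 4 yields (5) for small $\tau$, and Lemma 3 completes the reduction. □

### 4.3 Embedding into Rank-One NMF

To exclude stationary points far from the lower bound, we use the function

$$
\chi_\varphi(s)=\Big(1+\frac{2\alpha s}{3+\varphi s}\Big)^{1/\alpha}\qquad(s\ge0).
$$

With $v=s/(3+s)$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives

$$
\chi_{1-\alpha}(s)=\Big(\frac{1+\alpha v}{1-\alpha v}\Big)^{1/\alpha}\le\frac{1+v}{1-v}=1+\frac{2s}3 .
$$

The ratio $(\chi_\varphi(s)-1)/s$ extends continuously to $(\varphi,s)\in(0,1]\times[0,\infty]$. Because $\alpha<1/2$, we can thus fix a rational constant $\varphi$ such that

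$$
\alpha<\varphi<1-\alpha,\qquad\chi_\varphi(s)\le1+\tfrac34s\quad\text{for all }s\ge0.\tag{7}
$$

This is where the threshold enters the proof.

**Theorem 2.** If $0<\alpha<1/2$, then STAT($\alpha$) is CLS-hard, even for $K=1$ and any prescribed rational $\epsilon>0$.

*Proof.* We take $\epsilon=1$. The general case follows on replacing $X$ by $\epsilon^2X$ and $\delta$ by $\epsilon\delta$. Let $(S,r,\gamma)$ be an instance of Lemma 5 with $n$ large.

*Construction.* Put $\kappa=1-2^{-n}$. The matrix $I-\kappa S$ is positive semidefinite and lies within $2^{1-n}$ of the projection $\Pi=\operatorname{diag}(I_3-J,0)$. Its square root $B$ therefore satisfies $\|B-\Pi\|\le2^{(1-n)/2}$, by the inequality $\|Y^{1/2}-Z^{1/2}\|\le\|Y-Z\|^{1/2}$ for positive semidefinite matrices [21].

Let $\nu$ be $n$ times the numerator of $\varphi$, and put $M=N=3\nu^2/\varphi$. Let $V$ be the linear map that replaces each of the first three coordinates $z_c$ by a *group* of $\nu^2$ coordinates equal to $z_c/\nu$, and keeps the other coordinates. Then $V^{\mathrm T}V=I$ and $(Vz)_+=Vz_+$. Put

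$$
\hat B=VBV^{\mathrm T}=V\Pi V^{\mathrm T}+E,\qquad\zeta=N\max_{i,j}|E_{ij}|.
$$

Note that $\zeta\to0$ as $n\to\infty$. The entries of $V\Pi V^{\mathrm T}$ are $2/(3\nu^2)$ within a group, $-1/(3\nu^2)$ between different groups, and $0$ elsewhere. Also put

$$
R=10\|r\|_1+2,\qquad r^{(1)}=\kappa Vr-R\hat B\mathbf 1,\qquad r^{(2)}=R\mathbf 1 .
$$

Call the first $3\nu^2+n-3$ indices *free* and the others *pinned*. For small $\rho>0$, define $A_{ij}=X_{ij}^\alpha$ as follows.

- If $i$ and $j$ are free, then $A_{ij}=(1+\alpha N\hat B_{ij})/(1-\alpha)$.
- In a free row $i$, the pinned columns carry a common value, chosen so that the row has mean $1+\alpha\rho r^{(1)}_i$.
- In a free column $j$, the pinned rows carry a common value, chosen so that the column has mean $1+\alpha\rho r^{(2)}_j$.
- If $i$ and $j$ are pinned, then $A_{ij}=1/2$.

The entries of the first kind are $O(1)$ and at least $(1-\alpha/\varphi-\alpha\zeta)/(1-\alpha)$. Those of the second and third kinds equal

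$$
\frac{1-\varphi/(1-\alpha)}{1-\varphi}+O(1/n+\zeta)+O^*(\rho).
$$

By (7), for large $n$ and small $\rho$, all entries lie between positive constants, and all entries in pinned rows or columns are less than one.

Take $\delta=\rho^2$. By Lemma 1(a), a solution is a $(1,O(\rho^2))$-fixed point with $w,h\ge\mathbf 1$. We use only this property.

*Localization.* By (4), the entries of $w$ and $h$ are $O(1)$, and the pinned entries equal $1+O(\rho^2)$. Let $a,b\ge0$ be the free parts of $w-\mathbf 1$ and $h-\mathbf 1$, and let $\bar b=N^{-1}\sum_jb_j$. Using $(1+b_j)^{1-\alpha}\le1+(1-\alpha)b_j$ in (3), we obtain for each free $i$

$$
T_i(h)^\alpha\le1+\alpha\,\frac{\rho r_i^{(1)}+(\hat Bb)_i}{1+\bar b}+O(\rho^2).\tag{8}
$$

Equality holds up to a further error $O(\|b\|_\infty^2)$.

Let $s$ be the mean of $b$ over the group of $i$, with $s=0$ if $i$ is in no group. Then $(\hat Bb)_i\le2s/3+\zeta\|b\|_\infty$ and $\bar b\ge\varphi s/3$. Thus (7) and (8) give

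$$
T_i(h)\le\chi_\varphi(s)+O(\zeta\|b\|_\infty)+O^*(\rho)\le1+\tfrac78\|b\|_\infty+O^*(\rho).
$$

So $\|a\|_\infty\le\frac78\|b\|_\infty+O^*(\rho)$. The same holds with $a$ and $b$ exchanged, and therefore $a,b=O^*(\rho)$.

*Decoding.* We may now linearize (8), which gives $T_i(h)=1+\rho r_i^{(1)}+(\hat Bb)_i+O^*(\rho^2)$. The vectors $a'=a/\rho$ and $b'=b/\rho-R\mathbf 1$ then satisfy

$$
a'=(\hat Bb'+\kappa Vr)_++O^*(\rho),\qquad b'=\max\{\hat Ba',-R\mathbf 1\}+O^*(\rho).\tag{9}
$$

Put $z=V^{\mathrm T}a'\ge0$. Nonnegativity gives $\|\Pi z\|^2\le\frac23\|z\|^2\le\frac23\|a'\|^2$. For large $n$, (9) therefore implies

$$
\|a'\|\le\|B\|\,\|Bz\|+\|r\|+O^*(\rho)\le0.9\|a'\|+\|r\|+O^*(\rho).
$$

Hence $\|\hat Ba'\|\le\|a'\|<R$, and the maximum in (9) is attained by $\hat Ba'$. Eliminating $b'$ and using $B^2=I-\kappa S$, we get

$$
z=\big(z-\kappa(Sz-r)\big)_++O^*(\rho).
$$

This says that $\min\{z,\kappa(Sz-r)\}=O^*(\rho)$. For small $\rho$, the vector $z$ satisfies (6). □

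## 5 Hardness for $\alpha<0$

In the previous section, the lower bound supplied the nonlinear gates. For negative $\alpha$, the divergence itself supplies enough nonlinearity. We first remove the constraints from Fact B.

**Lemma 6.** The following problem is CLS-hard. Given a rational symmetric matrix $B$, a rational vector $r$ and $\gamma>0$, find a real vector $v$ with

$$
|v_i^3-(Bv)_i-r_i|\le\gamma\quad\text{for all }i.\tag{10}
$$

*Proof.* Let $(q,\gamma_0)$ be an instance of Fact B. Choose $C\ge1$ such that $\nabla q$ is $C$-Lipschitz in the maximum norm and $\|\nabla q(x)\|_\infty\le C\max\{1,\|x\|_\infty\}$. Put $\sigma=\gamma_0/(4C)$ and $\omega=\sigma/C$. Choose a polynomially bounded $m\ge1$ with $2^m(1-\sigma)^{2^m}\le\omega\sigma/8$, and then a small $\eta>0$. Define

$$
G(a,b)=(b-a^2)^2+6\eta^2a^2b^2-\tfrac23\eta^2b^3+\eta^4b^4,
$$

$$
P(z)=\omega q(x)+\sum_i\Big[\sum_{k=0}^{m-1}G(z_{ik},z_{i,k+1})+z_{im}^2\Big],\qquad x_i=z_{i0}.
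$$

With $u=\eta b-1/(6\eta)$, the polynomial $G(a,b)$ differs from $\frac12(a+u)^4+\frac12(a-u)^4$ by a quadratic. Hence

$$
P(z)=\tfrac12\sum_j\ell_j(z)^4+P_2(z),
$$

where $P_2$ is quadratic and $\ell(z)=\ell(0)+Lz$ is an injective affine map. Let $z(v)$ be the least-squares solution of $\ell(z)=v$. For small $\gamma$, put

$$
\Phi(v)=\tfrac12\sum_jv_j^4+P_2(z(v))+\gamma^{-1}\|v-\ell(z(v))\|^2 .
$$

The condition $\|\nabla\Phi(v)\|_\infty\le2\gamma$ has the form (10). Suppose that it holds, and let $z=z(v)$.

The last term of $\Phi$ is a nonnegative quadratic form in $v-\ell(0)$. Pairing $\nabla\Phi$ with $v-\ell(0)$ thus shows that $v=O^*(1)$, uniformly in $\gamma$. The gradient of the last term is then $O^*(1)$, so $v=\ell(z)+O^*(\gamma)$. Multiplying $\nabla\Phi$ by $L^{\mathrm T}$ removes that term and gives $\nabla P(z)=O^*(\gamma)$, with $z=O^*(1)$.

In the rest of the proof, $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive $O^*(\gamma)$. Each induction below has $m$ steps and multiplies the error by $O^*(1)$ per step, so the errors remain of this form. Fix $i$, write $z_k=z_{ik}$, and put

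$$
g_k=z_k^2-z_{k+1}+3\eta^2z_{k+1}^2\quad(k<m),\qquad g_m=\tfrac12 .
$$

With $a=z_k$ and $b=z_{k+1}$, the conditions $\nabla P\approx0$ give $\omega\,\partial_iq(x)\approx-4x_ig_0$ and

$$
a^2\approx b\,(1-\eta^2b+2\eta^4b^2+6\eta^2a^2+2g_{k+1}),\tag{11}
$$

$$
g_k\approx b\,(2\eta^2b+2\eta^4b^2+6\eta^2a^2+2g_{k+1}).\tag{12}
$$

We draw three conclusions.

1. *We have $x_i\partial_iq(x)\lesssim0$.* Note that $1-\eta^2b+2\eta^4b^2\ge7/8$. If $g_{k+1}\gtrsim0$, then (11) gives $z_{k+1}\gtrsim0$, and (12) gives $g_k\gtrsim0$. By downward induction, these inequalities hold for every $k$.

2. *We have $\|x\|_\infty\le1+\sigma$.* Otherwise choose $i$ with $|x_i|$ maximal, so that $g_0\lesssim\omega C/4=\sigma/4$. Suppose that $|z_k|\ge1+\sigma$ and $g_k\lesssim\sigma/4$. Then $z_{k+1}\ge z_k^2-g_k\ge1+\sigma$, and (12) gives $g_{k+1}\lesssim\sigma/4$. By induction this contradicts $g_m=1/2$.

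3. *If $|x_i|\le1-\sigma$, then $|\partial_iq(x)|\le2\sigma$.* When $|a|\le1$, (11) gives first $b\le2$ and then $b\lesssim a^2+4\eta^2$. So $z_k\le(1-\sigma)^{2^k}+O(2^k\eta^2)\le1$ for all $k$. Now (12) gives $g_k\lesssim2z_{k+1}g_{k+1}+10\eta^2$. Hence $g_0\le2^m(1-\sigma)^{2^m}+O(4^m\eta^2)\le\omega\sigma/4$ for small $\eta$.

Replace each $x_i$ with $|x_i|>1-\sigma$ by its sign. This changes each entry of $\nabla q$ by at most $C\sigma=\gamma_0/4$. By the three conclusions, the new point solves the instance of Fact B. □

We will realize each cubic term in (10) by one row and one column of $X$, tuned to a bifurcation point. For $\alpha<0$, put

$$
\theta=\frac{-\alpha}{1-\alpha}\in(0,1),\qquad\kappa=\frac{1-\theta^2}6,\qquad\psi(t)=-\frac1\theta\log(1-\theta+\theta e^t).
$$

**Lemma 7.** We have $\psi(\psi(t))=t-\kappa t^3+O(t^4)$ as $t\to0$. On every bounded interval, $|\psi(\psi(t))-t|\ge c|t|^3$ for some $c>0$.

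*Proof.* The first claim follows from

$$
\psi(t)=-t-\frac{1-\theta}2t^2-\frac{(1-\theta)(1-2\theta)}6t^3+O(t^4).
$$

For the second, it suffices to show that $\psi(\psi(t))-t$ vanishes only at $0$. We have $\psi'(t)=-e^{t+\theta\psi(t)}$. Also, $\psi(t)<-t$ for $t\ne0$, by the inequality of arithmetic and geometric means. At a nonzero fixed point of $\psi\circ\psi$, its derivative is therefore $e^{(1+\theta)(t+\psi(t))}<1$. So $\psi(\psi(t))-t$ changes sign from positive to negative at each of its zeros, including $0$. A continuous function with this property has only one zero. □

**Theorem 3.** If $\alpha<0$, it is CLS-hard to find a $(0,\gamma)$-fixed point, given a positive rational matrix $X$ and $\gamma>0$ in binary. Consequently STAT($\alpha$) is CLS-hard for $K=1$, with data $X$ that serve for every rational $\epsilon\in(0,1]$ once $\delta$ is chosen accordingly.

*Proof.* Let $(B,r,\gamma_1)$ be an instance of Lemma 6 of order $n$.

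*Construction.* Choose $\Lambda\ge1$ with $(1-\theta)\Lambda\ge\kappa\theta\max_{i,j}|B_{ij}|$. For small $\rho>0$, put $\mu=\Lambda\rho^2$ and

$$
C_{ij}=(1-\theta)\mu+\tfrac12\kappa\theta\rho^2B_{ij},\qquad c_i=1-\theta-\sum_jC_{ij},\qquad c_i'=c_i+\kappa\theta\rho^3r_i .
$$

Then $C_{ij}\ge(1-\theta)\mu/2$ and $c_i,c'_i\in[(1-\theta)/2,1]$. Index the rows and columns by $0,1,\dots,n$. Define the positive numbers $A_{ij}=X_{ij}^\alpha$, for $i,j\ge1$, by

$$
A_{00}=1-\mu\sum_jc_j,\quad A_{i0}=\mu^\alpha c_i,\quad A_{0j}=\mu^\alpha c'_j,\quad A_{ij}=\mu^{2\alpha-1}(C+\theta I)_{ij}.
$$

Let $(w,h)$ be a $(0,O(\rho^4))$-fixed point, and put

$$
x_i=\Big(\frac{w_i}{\mu w_0}\Big)^{1-\alpha},\qquad y_i=\Big(\frac{h_i}{\mu h_0}\Big)^{1-\alpha}.
$$

Divide the fixed-point equation for $w_i$ by that for $w_0$, and do the same for $h$. Up to factors $1+O(\rho^4)$, we obtain

$$
x_i^{-\theta}=\frac{c_i+\theta y_i+\sum_jC_{ij}y_j}{A_{00}+\mu\sum_jc'_jy_j},\qquad y_i^{-\theta}=\frac{c'_i+\theta x_i+\sum_jC_{ij}x_j}{A_{00}+\mu\sum_jc_jx_j}.\tag{13}
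$$

*Localization.* In each fraction, every coefficient of the numerator is at least $(1-\theta)/2$ times the corresponding coefficient of the denominator. Thus $x_i,y_i=O(1)$. Substituting this into (13) bounds them below by a positive constant as well. So the numbers $t_i=\log x_i$ and $s_i=\log y_i$ have maximal absolute value $\Delta=O(1)$.

The first numerator in (13) equals $1-\theta+\theta y_i+\sum_jC_{ij}(y_j-1)$. Its denominator is $1+(1-\theta)\mu\sum_j(y_j-1)+O^*(\rho^4)$. The second fraction has the same form, with the additional term $\kappa\theta\rho^3r_i$ in the numerator. When we take logarithms, the contributions of $(1-\theta)\mu$ cancel to first order. We get

$$
t_i=\psi(s_i)+e_i,\qquad s_i=\psi(t_i)+e'_i,
$$

where

$$
\begin{aligned}e_i&=-\tfrac12\kappa\rho^2(Bs)_i+O^*(\rho^2\Delta^2+\rho^4),\\ e'_i&=-\tfrac12\kappa\rho^2(Bt)_i-\kappa\rho^3r_i+O^*(\rho^2\Delta^2+\rho^4).\end{aligned}\tag{14}
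$$

In particular, $e_i,e_i'=O^*(\rho^2\Delta+\rho^3)$. Lemma 7, applied to $t_i$ and to $s_i$, gives $\Delta^3=O^*(\rho^2\Delta+\rho^3)$. Hence $\Delta=O^*(\rho)$.

*Decoding.* We now have $e_i,e'_i=O^*(\rho^3)$ and $s=-t+O^*(\rho^2)$. Therefore

$$
t_i=\psi(\psi(t_i)+e_i')+e_i=t_i-\kappa t_i^3-e'_i+e_i+O^*(\rho^4).
$$

By (14), this is

$$
t_i^3=\rho^2(Bt)_i+\rho^3r_i+O^*(\rho^4).
$$

For small $\rho$, a sufficiently accurate rational approximation of $v=t/\rho$ satisfies (10) with tolerance $\gamma_1$. This proves the first claim.

By Lemma 1, the same $X$ is hard for STAT($\alpha$) for every $\epsilon$ below a threshold $\epsilon_0$ of polynomial length. Multiplying $X$ by $\epsilon_0^{-2}$ moves this threshold to $1$. □

## 6 Complexity Classification

Combining Lemma 2 with Theorems 1–3, we obtain the main result.

**Theorem 4.** Let $\alpha\ne0$ be a fixed rational number. If $\alpha\ge1/2$, then STAT($\alpha$) is solvable in polynomial time. If $\alpha<1/2$, then STAT($\alpha$) is CLS-complete, and it remains so when restricted to $K=1$.

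The classification carries over to the beta-divergence, which is defined by $d(x,x)=0$ and $\partial d(x,y)/\partial y=y^{\beta-2}(y-x)$. For small $\beta$ its gradient vanishes at infinity, so we require the output to lie in $\mathcal B$. As before, this box contains all stationary points.

**Corollary 1.** Fix a rational $\beta$, and replace $d_\alpha$ in (1) by the beta-divergence. With the same input as in STAT($\alpha$), finding a $\delta$-stationary point in $\mathcal B$ takes polynomial time if $0\le\beta\le2$. Otherwise it is CLS-complete, even for $K=1$.

*Proof.* Lemma 2 holds with the same proof. For $\beta\ne0$ we have $d(x,y)=\beta^{-2}d_{1/\beta}(x^\beta,y^\beta)$. If $0<\beta\le2$, raising $X,w,h,\epsilon$ entrywise to the power $\beta$ turns the rank-one problem into the one solved in Theorem 1. If $\beta=0$, the objective is convex in $\log w_i$, $\log h_j$. Repeating the columns as in Theorem 1 multiplies the derivatives by $K^{\beta-1}$, which is absorbed in the tolerance.

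For hardness, let $K=1$. Then

$$
\frac{\partial D}{\partial w_i}=w_i^{\beta-1}\Big(\sum_jh_j^\beta\Big)\Big(1-\frac{T_i(h)}{w_i}\Big),\qquad T_i(h)=\frac{\sum_jX_{ij}h_j^{\beta-1}}{\sum_jh_j^\beta}.
$$

This $T_i$ satisfies (4), and the reciprocal of $w_i^{\beta-1}\sum_jh_j^\beta$ is $O^*(1)$ on $\mathcal B$. So Lemma 1 holds, with $O^*(\delta)$ in part (a). Raising $X,w,h$ to the power $\beta$ turns $T_i(h)^\beta$ into the map (3) for $\alpha=1/\beta$. For $\beta>2$, it sends $(1,\gamma)$-fixed points with $w,h\ge\mathbf 1$ to $(1,\beta\gamma)$-fixed points with the same property, and the proof of Theorem 2 applies. For $\beta<0$, it sends $(0,\gamma)$-fixed points to $(0,|\beta|\gamma)$-fixed points, and Lemma 1(b) and Theorem 3 apply. □

## 7 Conclusion

The finite termination theorem of Nakatsu and Takahashi holds for all $\alpha\ne0,1$, but the task that it guarantees changes in difficulty at $\alpha=1/2$. From this value upward, the stopping condition can be met in polynomial time. Below it, meeting the condition to high accuracy is as hard as any problem in CLS, already for rank one.

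Two refinements are not settled here. We have proved hardness for $K=1$, and hence when $K$ is part of the input, but not separately for each fixed $K\ge2$. For $0<\alpha<1/2$, our instances have an active lower bound, and we do not know the complexity when that bound is removed.
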